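# Quantum EigenGame finds excited states in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** QuantumGame, introduced by Quiroga, Han and Kyrillidis, trains $k$ variational circuits to prepare the $k$ leading eigenstates of a Hamiltonian. Its known iteration bound is factorial in $k$, contains the product of all inverse eigengaps $1/g_i$, and presupposes a sufficiently expressive ansatz. We reduce the bound to $\tilde O(\sum_i 1/g_i)$. This holds on every well-conditioned ansatz and from every initial state, provided a small random perturbation is added to the gradient. We then remove the assumption on the ansatz. Given guiding states that overlap the targets, we construct an ansatz with $\tilde O(k/\min_i g_i)$ parameters, whatever the number of qubits, on which the bound holds with polynomially many shots. The cost remains polynomial when energy levels are degenerate.

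## 1 Introduction

A convergence theorem for a variational excited-state solver has to control three things: whether the circuit can express the targets, whether gradient steps find them, and how errors in early states affect later ones.

**The algorithm: QuantumGame.** Quiroga, Han and Kyrillidis [1] adapted the EigenGame of Gemp et al. [2] to the Variational Quantum Eigensolver (VQE). They assume sufficient decrease, a sufficiently expressive ansatz with $\ell$ layers on $q$ qubits, and initial states within $\pi/4$ of the targets. Their Theorem 2 states that angular error $\phi$ is reached after
$$T=O\Big(\sum_{i=1}^k\frac{L_{\theta_i}^2}{\sqrt{\ell q}}\Big[\frac{(k-1)!}{\phi}\prod_{j=1}^k\frac{16\lambda_1}{g_j}\Big]^2\Big)\tag{1}$$
iterations. Here $\lambda_1$ is the top eigenvalue, the $g_j$ are eigengaps and the $L_{\theta_i}$ are Lipschitz constants. Their Theorem 1, on a classical finite-difference variant, contains the same bracket. Neither theorem says how large the ansatz must be.

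**Earlier guarantees.** For a single eigenstate, You, Chakrabarti and Wu [3] prove convergence of gradient flow when the number of parameters is polynomial in the dimension explored by the ansatz, which in general is $2^q$. Senge [4] reports a smaller count, using a rank-two restricted isometry and a block-by-block analysis; in that setting the count is necessarily exponential in $q$. Wiedmann et al. [5] show that, under local surjectivity, gradient descent almost always either diverges or reaches a ground state. Adiabatic warm starts [6] require a gapped path of Hamiltonians. For several eigenstates, double-bracket iterations converge linearly once the energy is below every saddle [7], but their circuit grows at each step.

Classically, deflation with exact projections has gap-free guarantees [8, 9], and parallel deflation converges at a nearly linear rate [10]. These methods update vectors directly rather than circuit parameters.

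**Contributions.**

- *Iteration bound.* We replace (1) by $\tilde O(\sum_i1/g_i)$, with polylogarithmic dependence on $1/\phi$, for any well-conditioned ansatz and any initial state (Theorem 2). The finite-difference variant has a similar bound (Theorem 1).
- *Polynomial total cost.* Our main result, Theorem 3, gives an explicit ansatz whose parameters, Hamiltonian queries and training iterations do not grow with $q$. To our knowledge, even for $k=1$, gradient training of a fixed polynomial-size circuit had not been shown to succeed on general Hamiltonians with a guiding state.
- *Degenerate spectra.* Errors accumulate only polynomially along the hierarchy of players, with no dependence on eigengaps (Theorem 4). Theorems 2 and 3 therefore extend to spectra for which (1) is infinite.

## 2 Background

**Notation.** The Hamiltonian $M$ acts on $\mathbb C^p$, $p=2^q$, and is scaled so that $0\preceq M\preceq I$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $v_1,\dots,v_p$. We fix $k<p$ with $\lambda_k>0$ and put $g_i=\lambda_i-\lambda_{i+1}$ and $g=\min_{i\le k}g_i$. Note that $\lambda_k\ge g$. The parameters $\varepsilon,\phi,\gamma,\beta$ lie in $(0,1]$, and constants in $O(\cdot)$ are absolute. We write $x\cdot y=\mathrm{Re}\langle x|y\rangle$, and $\top$ is the adjoint for this real inner product.

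**The game.** Given the unit vectors $\psi_j$ of its parents $j<i$, player $i$ maximizes
$$\langle\psi|M|\psi\rangle-\sum_{j<i}\frac{|\langle\psi|M|\psi_j\rangle|^2}{\langle\psi_j|M|\psi_j\rangle}=\langle\psi|M_i|\psi\rangle,\qquad M_i=M-\sum_{j<i}\frac{M|\psi_j\rangle\langle\psi_j|M}{\langle\psi_j|M|\psi_j\rangle}.\tag{2}$$

**Accuracy.** Unit vectors $\psi_1,\dots,\psi_k$ form an *$\varepsilon$-solution* if
$$\|M\psi_i-\lambda_i\psi_i\|\le\varepsilon\ \text{ for all }i,\qquad|\langle\psi_i|\psi_j\rangle|\le\varepsilon\ \text{ for }i\ne j.$$
If $g>0$, this implies $\sin\angle(\psi_i,v_i)\le\varepsilon/g$. Thus $\varepsilon=g\phi/2$ gives angular error at most $\phi$.

**Measurements.** The real and imaginary parts of the matrix elements in (2) are expectation values of an interference circuit [1, Appendix B]. We assume that a shot returns an unbiased sample of modulus at most $\Xi$, where $\Xi\ge1$. If $M=\sum_la_lP_l$ with Pauli strings $P_l$, sampling one term gives samples of modulus $\sum_l|a_l|$.

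## 3 A polynomial-time QuantumGame

**The update.** An ansatz is a $C^1$ map $\theta\mapsto\psi(\theta)$ from $\mathbb R^m$ to unit vectors. The players run one after another. Player $i$ ascends $f(\theta)=\langle\psi(\theta)|M_i|\psi(\theta)\rangle$ by
$$\theta_{t+1}=\theta_t+\tfrac18\big(\nabla f(\theta_t)+e_t+\xi_t\big)\tag{3}$$
and returns its last iterate. Here $e_t$ is the error of the gradient estimate, and $\xi_t$ is drawn uniformly from a small ball, independently of the past. This is Algorithm 3 of [1] with $\xi_t$ included in the approximate gradient. With exact gradients and no perturbation, a player started at a wrong eigenvector would never move.

**Regular ansätze.** The following definition makes "sufficiently expressive" quantitative. Let $J(\theta)$ be the Jacobian of $\psi$, and let $\kappa\ge1$. The ansatz is *$(\kappa,R)$-regular* if, for all $\theta,\theta'$ within distance $R$ of the initial parameters,
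$$\|J(\theta)\|\le1,\qquad\|J(\theta)-J(\theta')\|\le\|\theta-\theta'\|,\qquad\|J(\theta)^\top y\|\ge\|y\|/\kappa\ \text{ whenever }\langle\psi(\theta)|y\rangle=0.$$
The first two conditions fix the scale of $\theta$. The third says that the state can move in every physical direction.

**Guarantees.** We begin with the classical $0^{\text{th}}$-order EigenGame [1, Algorithm 4]. With step size $1/4$ and forward differences of width $\sigma$, it replaces $v$ by the normalization of $v+\frac14(2M_iv+\sigma\,\mathrm{diag}M_i)$.

**Theorem 1** ($0^{\text{th}}$-order EigenGame). *Let $M$ be real with $g>0$, and let player $i$ start with overlap at least $\gamma$ with $v_i$. There is an absolute constant $c>0$ such that, if $|\sigma|\le c\gamma\phi g^7/(k^3\sqrt p)$, all angular errors are at most $\phi$ after a total of*
$$O\Big(\sum_{i=1}^k\frac1{g_i}\log\frac{2k}{g\gamma\phi}\Big)\quad\text{iterations.}$$

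Some bound on $\sigma$ is necessary, since $v_1$ is a fixed point only if $\sigma\,\mathrm{diag}M$ is parallel to it.

**Theorem 2** (QuantumGame on a regular ansatz). *Let $\iota=\log\frac{4mk\kappa}{g\varepsilon\beta}$ in case (a) below, and replace $g$ by $\lambda_k$ in case (b). Suppose the ansatz is $(\kappa,C\kappa^6\iota^3)$-regular, for a large absolute constant $C$. Run (3) with the perturbation radius and error tolerance of Appendix C. For arbitrary initial states, the output is an $\varepsilon$-solution with probability at least $1-\beta$, after a total of*

*(a) $T=O\big(\kappa^{12}\iota^4\sum_{i\le k}1/g_i\big)$ iterations if $g>0$;*

*(b) $T=O\big(\kappa^{12}\iota^4k^4/(\lambda_k^6\varepsilon^2)\big)$ iterations with no assumption on the gaps.*

*If each parameter enters through one gate $e^{-\mathrm ic\theta P}$, with $P$ a Pauli string and $0<c\le1$, then $\Xi^2\,\mathrm{poly}(m,T,1/\lambda_k,1/\varepsilon,1/\beta)$ shots suffice.*

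The main theorem uses two oracles and their inverses: controlled $e^{\mathrm iM}$, and the preparation $|j\rangle|0\rangle\mapsto|j\rangle|s_j\rangle$ of guiding states $s_1,\dots,s_k$. Our ansatz has ancillas, so the game is played with $\hat M=|0\rangle\langle0|_{\rm anc}\otimes M$. Its leading eigenpairs are $(\lambda_i,|0\rangle|v_i\rangle)$, and it is measured by reading the ancillas along with $M$.

**Theorem 3** (QuantumGame in polynomial time). *In each case below there is an explicit ansatz, made of trainable Pauli rotations followed by a fixed circuit, on which (3), started at $\theta=0$, returns an $\varepsilon$-solution for $\hat M$ with probability at least $1-\beta$.*

*(a) Suppose $g>0$ and $|\langle v_i|s_i\rangle|\ge\gamma$ for all $i\le k$. Then it suffices to use*
$$\tilde O\Big(\frac kg\Big)\text{ parameters},\qquad\tilde O\Big(\frac{\sqrt k}{\gamma g}\Big)\text{ oracle calls per circuit},\qquad\tilde O\Big(\sum_{i=1}^k\frac1{g_i}\Big)\text{ iterations},$$
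*and $\Xi^2\,\mathrm{poly}(k/(g\gamma\varepsilon\beta))$ shots. Here $\tilde O$ hides only powers of $\log(4k/(g\gamma\varepsilon\beta))$.*

*(b) Suppose $\sum_j|\langle s_j|x\rangle|^2\ge\gamma^2$ for every unit vector $x\in\mathrm{span}(v_1,\dots,v_k)$. Then, with no assumption on the gaps, the numbers of parameters, oracle calls and iterations are $\mathrm{poly}(k/(\lambda_k\gamma\varepsilon\beta))$. The number of shots is $\Xi^2$ times such a polynomial.*

The $\pi/4$ hypothesis of [1] is case (a) with $\gamma=1/\sqrt2$. The construction uses lower bounds on $\gamma$ and on the gaps (or on $\lambda_k$), and no other spectral information. If $M$ is a sum of $\mathrm{poly}(q)$ Pauli strings and the guides have $\mathrm{poly}(q)$-size circuits, the total number of gates is polynomial in $q$ and the quantities above.

The three theorems share one estimate, which does not depend on the optimizer. For a target $\varepsilon$, put
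$$\delta=\frac{\varepsilon\lambda_k^3}{72k^{3/2}}.\tag{4}$$

**Theorem 4** (Error accumulation). *Let $n\le k$, and suppose $\langle\psi_i|M_i|\psi_i\rangle\ge\lambda_{\max}(M_i)-\delta^2$ for all $i\le n$. Then $\psi_1,\dots,\psi_n$ satisfy the conditions of an $\varepsilon$-solution, and $\|M_{n+1}\|\le1$. If $g>0$, then also*
$$\Big\|M_{n+1}-\sum_{l>n}\lambda_l|v_l\rangle\langle v_l|\Big\|\le\frac{2k\varepsilon}{g^{3/2}}.\tag{5}$$

*Outline of the proofs.* Theorem 4 reduces the game to $k$ single-player problems, each to be solved to inverse-polynomial accuracy. Its proof (Appendix E) is independent of the other appendices. Theorem 1 then follows as in the noisy power method [11] (Appendix A).

For Theorem 2, we show that a player whose utility is $D$ below the optimum gains about $D^2$ per step on average, even near a saddle. Hence the deficit decays like $1/t$ and the parameters travel only a polylogarithmic distance (Appendices B and C). We use the two-trajectory coupling of Jin et al. [12], whose results were applied to variational circuits in [13]. To obtain the sharper rate, we carry out the coupling in state space, where the errors are small relative to the motion.

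For Theorem 3, a fixed circuit embeds a small register isometrically onto a space that nearly contains the targets, and a regular ansatz is trained on that register (Appendix D). The space is built from time-evolved guides, as in quantum subspace diagonalization [14]. Averaging over time isolates eigenvectors, as in phase randomization [15]. The embedding is the singular vector transformation of [16].

## 4 Discussion

Theorem 3 concerns what QuantumGame can provably do, and it is not a speedup over non-variational methods. Filtering already prepares guided ground states in polynomial time [17], at a lower total cost. Our fixed circuit uses controlled time evolution, so it is deeper than the hardware-oriented circuits simulated in [1]. Theorem 2 applies to such circuits only when they are regular, which requires at least $2p-2$ parameters. We have not optimized the exponents.

## 5 Conclusions

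The factorial and the product of inverse gaps in (1) can both be removed. With guiding states, QuantumGame has polynomial total cost on an explicit ansatz, including for degenerate spectra.

**Future work.** It remains open whether shot noise alone can replace the added perturbation, and whether Theorem 3 holds when all players train simultaneously.

## Appendix A. Proof of the $0^{\text{th}}$-order theorem

Take $\varepsilon=\gamma\phi g^{5/2}/(32k)$ and $\delta$ as in (4). Assume that the parents of player $i$ meet the hypothesis of Theorem 4. The right side of (5) is at most $\gamma g/16$. By the Weyl and Davis–Kahan inequalities, $M_i$ has top gap at least $g_i/2$, and its top eigenvector $u$ is within $\gamma/2$ of $\pm v_i$. So $x=\tan\angle(v,u)$ is initially at most $2/\gamma$.

Before normalization, the update is $(I+M_i/2)v$ plus a vector of norm at most $e=|\sigma|\sqrt p/4$. For small $c$ we have $e\le g\delta/100$. The matrix $I+M_i/2$ is positive, and its top two eigenvalues satisfy $a_1\in[1,\frac32]$ and $a_2\le a_1-g_i/4$. While $x\le2/\gamma$ we have $e(1+x)\le3g/100$, so the next tangent is at most
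$$\frac{a_2x+e(1+x)}{a_1-e(1+x)}\le\Big(1-\frac{g_i}8\Big)x+2e.$$
This preserves $x\le2/\gamma$. After $\lceil\frac8{g_i}\log\frac6{\gamma\delta}\rceil$ steps, $x\le\delta/3+16e/g\le\delta/2$. The utility is then within $2x^2\le\delta^2$ of its maximum. Induction on $i$ and Theorem 4 finish the proof. ∎

## Appendix B. Parameterized convergence analysis for one player

Let $B$ be Hermitian with $\|B\|\le1$, and run (3) on $f=\langle\psi|B|\psi\rangle$. Subscripts in this appendix denote time. Put
$$r_t=(B-f_t)\psi_t,\qquad\rho_t=\|r_t\|,\qquad D_t=\lambda_{\max}(B)-f_t,\qquad u_t=\theta_{t+1}-\theta_t.$$
Given $\Delta,\delta,\beta\in(0,1]$, define
$$\iota=C_0\log\frac{2m\kappa}{\Delta\delta\beta},\qquad h=\frac c{\kappa^4\iota},\qquad\Gamma=C_1\kappa^{12}\iota^4,\qquad T=\Big\lceil\frac{9\Gamma}\Delta\Big\rceil,$$
$$\nu=\frac\delta T,\qquad\omega_0=\frac{\beta\nu}{8T\sqrt m},\qquad\nu_0=\frac{8\omega_0}T.$$
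The absolute constants are chosen in the order $c$ small, $C_1$ large, $C_0$ large. Both $T$ and $1/\omega_0$ are bounded by fixed polynomials in $\iota$ and $e^{\iota/C_0}$. The last choice therefore ensures $\log T\le\iota$ and $e^\iota>12\kappa/\omega_0$.

The perturbation $\xi_t$ is uniform in the ball of radius $\nu$. The errors are arbitrary subject to $\|e_t\|\le\nu_0$.

**Proposition 5.** *Let the ansatz be $(\kappa,R)$-regular with $R\ge C_2\kappa^6\iota^3$, for a large absolute constant $C_2$. Suppose that $\Delta\le\delta^2$, or that the top two eigenvalues of $B$ differ by at least $\Delta$. Then $D_T\le\delta^2$ with probability at least $1-\beta$.*

We first record an ascent inequality. Since $J^\top\psi=0$, we have $\nabla f=2J^\top B\psi=2J^\top r$. In the regular ball, $\nabla f$ is thus 4-Lipschitz and $2\rho/\kappa\le\|\nabla f\|\le2$. In particular $\|u_t\|\le1/2$. From (3),
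$$\nabla f(\theta_t)\cdot u_t=\tfrac1{16}\|\nabla f(\theta_t)\|^2+4\|u_t\|^2-\tfrac1{16}\|e_t+\xi_t\|^2.$$
Every step inside the ball therefore satisfies
$$f_{t+1}-f_t\ge\frac{\rho_t^2}{4\kappa^2}+2\|u_t\|^2-\frac{\nu^2}4.\tag{6}$$

**Lemma 6** (Leaving a saddle). *Restart the clock at a point $\theta_0$ whose unit ball lies in the regular ball. Suppose $D:=D_0\ge\Delta/4$ and $\rho_0\le D/(36\kappa^3)$. There is an integer $\tau$, determined by $\theta_0$, such that with probability at least $1-\beta/T$ some $t\le\tau$ has $f_t-f_0\ge\tau D^2/\Gamma$.*

*Proof. Step 1: the linear model.* Let $H=B-f_0$, let $P$ be the orthogonal projector onto $\mathbb C\psi_0$, and put $K=2J_0J_0^\top+P$. We view these as symmetric operators on $\mathbb R^{2p}$. Regularity gives $\|(I-P)y\|\le\kappa(\|J_0^\top y\|+\|Py\|)$ for every $y$, so
$$(3\kappa^2)^{-1}I\preceq K\preceq3I.$$
Hence $S=K^{1/2}HK^{1/2}$ has norm at most 6 and top eigenvalue $\alpha\ge D/(3\kappa^2)$. Put
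$$A=I+KH/8,\qquad\Lambda=1+\alpha/8,\qquad\tau=\lceil16\iota/\alpha\rceil+1\le52\kappa^2\iota/D.$$
Then $\Lambda^{\tau-1}\ge e^\iota$. For large $C_1$,
$$h/\tau\ge D/\sqrt\Gamma\ge8/T,\qquad\text{so}\qquad\tau\le T,\quad\tau\nu\le h,\quad\tau\nu_0\le h\omega_0.\tag{7}$$
The identity $HA^t=K^{-1/2}S(I+S/8)^tK^{-1/2}$ gives $\|HA^t\|\le3\kappa^2\max\{\alpha\Lambda^t,8/(t+1)\}$. Consequently
$$\sum_{t<\tau}\Lambda^{-t}\|HA^t\|=O(\kappa^2\iota).\tag{8}$$

Choose a unit vector $y$ with $HKy=\alpha y$, so that $A^\top y=\Lambda y$. Then
$$\|Py\|=|\langle H\psi_0|Ky\rangle|/\alpha\le3\rho_0/\alpha\le1/(4\kappa).$$
By regularity, $\|J_0^\top y\|\ge1/(2\kappa)$. Let $a$ be the unit vector along $J_0^\top y$.

*Step 2: stuck runs are short.* Call a run *stuck* if $f_t\le f_0+h^2/\tau$ for all $t\le\tau$. By (7), a run that is not stuck has the required gain. For a stuck run, summing (6) gives $|f_t-f_0|\le h^2/\tau$ and
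$$\sum_{t<\tau}\Big(\frac{\rho_t^2}{4\kappa^2}+2\|u_t\|^2\Big)\le\frac{5h^2}{4\tau}.$$
By Cauchy–Schwarz and $\|H\psi_t\|\le\rho_t+|f_t-f_0|$,
$$\sum_{t<\tau}\|u_t\|\le h,\qquad\sum_{t<\tau}\|H\psi_t\|\le4\kappa h.\tag{9}$$
The use of (6) is justified inductively: the same estimate on each initial segment keeps the run within $h\le1/2$ of $\theta_0$, so its next step stays in the unit ball.

*Step 3: comparing two stuck runs.* Fix $\xi_1,\dots,\xi_{\tau-1}$. Suppose that two runs, with possibly different errors, are both stuck, and that $\xi_0'-\xi_0=8\omega a$ with $\omega\ge\omega_0$. Put
$$x_t=\theta_t'-\theta_t,\qquad d_t=\psi_t'-\psi_t,\qquad b_t=\|H\psi_t\|+\|H\psi_t'\|+\|u_t\|.$$
Then $\|d_t\|\le\|x_t\|$, $\rho_t'\le b_t$ and $\sum_{t<\tau}b_t\le9\kappa h$. Moreover,
$$r_t'-r_t=Hd_t-(f_t'-f_t)\psi_t'-(f_t-f_0)d_t,$$
where $f_t'-f_t=H(\psi_t+\psi_t')\cdot d_t$ and $|f_t-f_0|\le b_t$. So for $1\le t<\tau$,
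$$x_{t+1}-x_t=\tfrac14J_t^\top Hd_t+O(b_t\|x_t\|+\nu_0).\tag{10}$$
Next,
$$d_{t+1}-d_t=\int_0^1J(\theta_t'+su_t')(x_{t+1}-x_t)\,ds+\int_0^1\big[J(\theta_t'+su_t')-J(\theta_t+su_t)\big]u_t\,ds.$$
By (9), this equals $J_0(x_{t+1}-x_t)+O(h\|x_{t+1}-x_t\|+b_t\|x_t\|)$. Also
$$\|PHd_t\|=|\langle\psi_0|Hd_t\rangle|\le h\|Hd_t\|+b_t\|x_t\|.$$
Combining these with (10),
$$d_{t+1}=Ad_t+z_t,\qquad\|z_t\|=O(h\|Hd_t\|+b_t\|x_t\|+\nu_0).\tag{11}$$
At the first step, $x_1=\omega a+O(\nu_0)$ and $d_1=J_0x_1+O(h\omega)$. Thus $\|d_1\|\le\|x_1\|=O(\omega)$ and, for small $c$, $y\cdot d_1\ge\omega/(3\kappa)$.

*Step 4: the runs separate.* With $t$ ranging over $1\le t<\tau$, let
$$X=\sum_t\Lambda^{-t}\|Hd_t\|,\qquad Y=\max_t\Lambda^{-t}\|x_t\|,\qquad Z=\sum_t\Lambda^{-t}\|z_t\|.$$
By (10) and (7), $Y=O(\omega+X+\kappa hY)$, and hence $Y=O(\omega+X)$. Then (11) gives $Z=O(\kappa h(\omega+X))$. Unrolling (11) and applying (8) gives $X=O(\kappa^2\iota(\omega+Z))$. Therefore $Z=O(c(\omega+Z)/\kappa)$, and for small $c$ we get $Z\le\omega/(6\kappa)$. It follows that
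$$y\cdot d_\tau=\Lambda^{\tau-1}\Big(y\cdot d_1+\sum_t\Lambda^{-t}\,y\cdot z_t\Big)\ge\frac{e^\iota\omega_0}{6\kappa}>2.$$
This is impossible for a difference of unit vectors.

*Step 5: probability.* The set of $\xi_0$ for which some admissible error sequence gives a stuck run is compact. By Step 4, it meets each line parallel to $a$ in a set of diameter at most $8\omega_0$. The ratio of the volumes of the unit balls in dimensions $m-1$ and $m$ is at most $\sqrt m$. So this set has probability at most $8\omega_0\sqrt m/\nu=\beta/T$. ∎

*Proof of Proposition 5.* We argue up to the first time the run is farther than $R-1$ from its start, and then show that this time does not occur by step $T$.

Divide the run into epochs, stopping at the first epoch boundary where the deficit is at most $\Delta/4$. Consider an epoch that starts with deficit $D>\Delta/4$.

- If $\rho>D/(36\kappa^3)$, the epoch is a single step. By (6) and $\nu^2\le D^2/\Gamma$, it gains at least $D^2/\Gamma$.
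- Otherwise the epoch lasts until the gain in Lemma 6 is achieved.

With probability at least $1-\beta$, all epochs starting before time $T$ succeed. Assume this event.

An epoch of length $n$ gains at least $nD^2/\Gamma$. Hence $n\le\Gamma/D$, and the epoch raises $1/D$ by at least $n/\Gamma$. An epoch with initial deficit $D$ therefore starts by time $\Gamma/D$ and ends by time $2\Gamma/D\le8\Gamma/\Delta$.

By (6), the deficit never rises by more than $T\nu^2/4\le\Delta/36$ over any interval. It is thus at most $2D$ during such an epoch, and at most $\Delta/3$ after the last epoch. In both cases $D_t\le4\Gamma/(t+1)$. Multiplying (6) by $t+1$ and summing by parts gives
$$2\sum_t(t+1)\|u_t\|^2\le\sum_tD_t+T^2\nu^2=O(\Gamma\iota).$$
By Cauchy–Schwarz, $\sum_t\|u_t\|=O(\sqrt\Gamma\,\iota)$, which is less than $R-1$ for large $C_2$. So the run does not exit.

If $\Delta\le\delta^2$, we are done. Otherwise every nonzero eigenvalue of $\lambda_{\max}(B)-B$ is at least $\Delta$. After the last epoch this gives $\rho_t^2\ge\Delta D_t-D_t^2\ge\Delta D_t/2$, and (6) becomes
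$$D_{t+1}\le\Big(1-\frac{\Delta}{8\kappa^2}\Big)D_t+\frac{\nu^2}4.$$
At least $\Gamma/\Delta$ steps remain, so $D_T\le e^{-\Gamma/(8\kappa^2)}+2\kappa^2\nu^2/\Delta\le\delta^2$. ∎

## Appendix C. Proof of the parameterized convergence theorem

In case (a), first replace $\varepsilon$ by $\min\{\varepsilon,g^{5/2}/(8k)\}$. Define $\delta$ by (4). Player $i$ uses the values $T,\nu,\nu_0$ of Appendix B with failure probability $\beta/(2k)$, taking $\Delta=g_i/2$ in case (a) and $\Delta=\delta^2$ in case (b). The logarithm $\iota$ of Appendix B is at most a constant times that of Theorem 2.

Suppose the parents of player $i$ have deficits at most $\delta^2$. Theorem 4 gives $\|M_i\|\le1$. In case (a), (5) and Weyl's inequality give $M_i$ a top gap of at least $g_i/2$. Proposition 5 with $B=M_i$ shows that player $i$ also ends with deficit at most $\delta^2$. By induction and Theorem 4, the output is an $\varepsilon$-solution with probability at least $1-\beta/2$. Summing $\lceil9\Gamma/\Delta\rceil$ over the players gives both iteration bounds.

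It remains to count shots. For a gate $e^{-\mathrm ic\theta P}$, the parameter-shift rule expresses the partial derivative as $c$ times the difference of the utilities at shifts $\pm\pi/(4c)$. It therefore suffices to estimate each utility to within $\nu_0/(2\sqrt m)$.

The denominators in (2) are at least $\lambda_k/2$ (Appendix E), and each numerator is at most its denominator by Cauchy–Schwarz. So it suffices to estimate the $O(k)$ matrix elements to within a small constant times $\lambda_k\nu_0/(k\sqrt m)$. By Hoeffding's inequality and a union bound over the $O(mkT)$ estimates, the stated number of shots achieves this with probability at least $1-\beta/2$. In the analysis, replace any gradient estimate that is out of tolerance by the exact gradient. This changes the run only on the excluded event. ∎

## Appendix D. The polynomial-size ansatz and proof of the main theorem

### D.1 The trainable circuit

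Let $n$ be a power of two, let $P_1,\dots,P_b$ be Pauli strings on $\mathbb C^n$, and put $G_a=\sqrt{n/b}\,P_a$. We require
$$\tfrac12\|X\|_F^2\le\sum_a\mathrm{tr}(G_aX)^2\le2\|X\|_F^2\quad\text{for all Hermitian }X\text{ of rank at most }2.\tag{12}$$
By Liu [18, Theorem 2.1], $b=O(n\log^6n\cdot\log(4/\beta))$ independent uniform strings satisfy (12) with probability at least $1-\beta/2$. If this number exceeds $n^2$, we use all $n^2$ strings, and (12) follows from Parseval's identity. Rank-two restricted isometry and a division into blocks are also the tools of [4].

**Lemma 7.** *Assume (12). Let $V(z)=e^{-\mathrm iz_bG_b}\cdots e^{-\mathrm iz_1G_1}$ and $L=5(1+\lceil\log_2b\rceil)$. If $R\ge1$ and $\ell\ge25L^2R^2$, then*
$$\psi(\theta)=V\Big(\frac{\theta_\ell}{4\sqrt\ell}\Big)\cdots V\Big(\frac{\theta_1}{4\sqrt\ell}\Big)|0\rangle,\qquad\theta_1,\dots,\theta_\ell\in\mathbb R^b,$$
*started at $\theta=0$, is $(24,R)$-regular.*

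*Proof.* Write $G(z)=\sum_az_aG_a$. Applying (12) to rank-one projectors gives $\|G(z)\|\le\sqrt2\|z\|$ for real $z$, and hence $\|G(z)\|\le2\|z\|$ for complex $z$.

We claim that $E(z)=V(z)-I+\mathrm iG(z)$ satisfies $\|E(z)\|\le L\|z\|^2$ for complex $z$ with $\|z\|\le1/L$. We prove the bound $5(1+d)\|z\|^2$ for products of at most $2^d$ consecutive gates, by induction on $d\le\lceil\log_2b\rceil$. For one gate the remainder is at most $4|z|^2$. For a product $V''V'$ of two halves, the remainder is the sum of their remainders and $(V''-I)(V'-I)$. By induction, this last term has norm at most $3\|z''\|\cdot3\|z'\|\le5\|z\|^2$. The claim follows.

Cauchy's estimates give $\|DE(z)\|\le4L\|z\|$ for $\|z\|\le1/(2L)$, and $\|D^2V(z)\|\le8L$ for $\|z\|\le1/(4L)$. If $\|\theta\|\le R$, each layer has an argument with $\|z\|\le1/(20L)$. There $\|V-I\|\le3/100$, and so
$$\|DV[h]\|\le3\|h\|,\qquad\|DV[h]V^\dagger+\mathrm iG(h)\|\le\|h\|/3.\tag{13}$$
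Since the layers are unitary, the product rule gives $\|J\|\le3/4$ and $\|D^2\psi\|\le(9\ell+8L)/(16\ell)\le1$.

Let $y$ be a unit vector with $\langle\psi|y\rangle=0$. Fix a layer, let $U$ be the product of the later layers, and put $y'=U^\dagger y$ and $\psi'=U^\dagger\psi$. Varying the argument of this layer in direction $h$ changes $y\cdot\psi$ at the rate $y'\cdot DV[h]V^\dagger\psi'$. By (13), this is within $\|h\|/3$ of $\mathrm{tr}(G(h)X)$, where
$$X=\tfrac{\mathrm i}2\big(|y'\rangle\langle\psi'|-|\psi'\rangle\langle y'|\big),\qquad\|X\|_F^2=\tfrac12.$$
By (12), the gradient with respect to this argument has norm at least $\frac12-\frac13=\frac16$. Summing squares over the layers and rescaling gives $\|J^\top y\|\ge1/24$. ∎

### D.2 The fixed circuit

**Lemma 8.** *Let $\zeta>0$ be at most a small absolute constant. Under either hypothesis of Theorem 3, there is a circuit that implements an isometry $W$ from $\mathbb C^n$ into the space of $\hat M$, with $n>k$, such that $N=W^\dagger\hat MW$ satisfies*
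$$\lambda_i(N)\ge\lambda_i-O(\zeta)\qquad(i\le k).$$
*In case (a), with $r=O(\log(k/(\gamma\zeta)))$, we have $n=O(kr/g)$ and the circuit makes $O(\sqrt k\,r^2/(\gamma g))$ oracle calls. In case (b), both numbers are $\mathrm{poly}(k/(\gamma\zeta))$.*

*Proof.* Let $w$ be a probability distribution on $\{0,\dots,t_*\}$, chosen below. Let $n$ be the least power of two with $n\ge k(t_*+1)$, and define
$$A=\sum_{j,t}\sqrt{w_t/k}\;e^{\mathrm itM}|s_j\rangle\langle j,t|:\ \mathbb C^n\to\mathbb C^p.$$
Consider the unitary that, on $|j,t\rangle|0\rangle$, prepares $e^{\mathrm itM}s_j$ in the second register, and then undoes a preparation of $\sum_{j,t}\sqrt{w_t/k}\,|j,t\rangle$ on the first. It makes $O(t_*)$ oracle calls. Its block from $\mathbb C^n\otimes|0\rangle$ to $|0\rangle\otimes\mathbb C^p$ is $A$.

Write the singular value decomposition as $A=\sum_a\sigma_a|l_a\rangle\langle r_a|$, and fix a threshold $\vartheta$. Singular vector transformation [16, Theorem 26] uses this unitary and its inverse $O(\vartheta^{-1}\log(1/\zeta))$ times. It maps every unit vector $\sum_{\sigma_a\ge\vartheta}c_a|r_a\rangle|0\rangle$ to within $\zeta$ of $\sum_{\sigma_a\ge\vartheta}c_a|0\rangle|l_a\rangle$.

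Let $W$ be the restriction of this circuit to $\mathbb C^n\otimes|0\rangle$, and let $\mathcal L=\mathrm{span}\{l_a:\sigma_a\ge\vartheta\}$. By Courant–Fischer, it suffices to find, for each $i\le k$, an $i$-dimensional space whose unit vectors are within $O(\zeta)$ of $\mathcal L$ and have energy at least $\lambda_i-O(\zeta)$.

*Case (a).* Let $w$ be the law of a sum of $r$ independent variables, each uniform on $\{0,\dots,\lceil2\pi/g\rceil-1\}$. Summing a geometric series shows that $\hat w(x)=\sum_tw_te^{\mathrm itx}$ satisfies $|\hat w(x)|\le2^{-r}$ for $g\le|x|\le1$. With $\varrho=\frac1k\sum_j|s_j\rangle\langle s_j|$, we have
$$AA^\dagger v_i=\hat w(M-\lambda_i)\,\varrho\,v_i.$$
Hence $\|(AA^\dagger-\mu_i)v_i\|\le2^{-r}$, where $\mu_i=\langle v_i|\varrho|v_i\rangle\ge\gamma^2/k$. Take $\vartheta=\gamma/(2\sqrt k)$. Then the component of $v_i$ orthogonal to $\mathcal L$ has norm at most $2^{1-r}k/\gamma^2$. This is at most $\zeta/\sqrt k$ for a suitable $r=O(\log(k/(\gamma\zeta)))$. The space $\mathrm{span}(v_1,\dots,v_i)$ is as required.

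*Case (b).* Let $w$ be uniform, with $t_*=2d$ and $d=\lceil C\sqrt k/(\gamma\zeta^2)\rceil$. Take $\vartheta=\gamma\zeta/\sqrt n$. For the analysis only, let $F(x)$ be $e^{\mathrm idx}$ times the degree-$d$ Fejér mean of the $2\pi$-periodic indicator of $[\lambda_i-\zeta/2,2]$. The Fejér kernel has mass $O(1/(d\zeta))$ outside $[-\zeta/2,\zeta/2]$. So for large $C$,
$$|F|\le1\text{ everywhere},\qquad|F|\ge\tfrac12\text{ on }[\lambda_i,1],\qquad|F|\le\gamma\zeta/\sqrt k\text{ on }[0,\lambda_i-\zeta].$$
Let $S$ have columns $s_j$. The space $S^\dagger\,\mathrm{span}(v_1,\dots,v_i)$ has dimension $i$. Let $z=S^\dagger x$ be a unit vector in it, with $x\in\mathrm{span}(v_1,\dots,v_i)$. Then $\|x\|\le1/\gamma$ and $\langle x|Sz\rangle=1$. The vector $y=F(M)Sz$ has three properties:

- $\|y\|\ge\gamma/2$, since the projection of $Sz$ onto $\mathrm{span}(v_1,\dots,v_i)$ has norm at least $\gamma$.
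- Its component on eigenvalues below $\lambda_i-\zeta$ has norm at most $\gamma\zeta$.
- By Parseval's identity, $y=Ac$ with $\|c\|\le\sqrt n$. So $y$ is within $\vartheta\sqrt n=\gamma\zeta$ of $\mathcal L$.

These vectors $y$ and their multiples form the required space. ∎

The lemma still holds if $e^{\mathrm iM}$ is replaced by Hamiltonian simulation with total error $\zeta$ over the circuit. The map $W$ remains an exact isometry, and its action on the vectors used above changes by at most $\zeta$.

### D.3 Proof of Theorem 3

For a small constant $c$, let $\zeta=c\min\{\varepsilon^2/k^2,g\}$ in case (a) and $\zeta=c\min\{\varepsilon^2/k^2,\lambda_k\}$ in case (b). The ansatz is
$$\Psi(\theta)=W\psi(\theta),$$
with $\psi$ from Lemma 7 and $W$ from Lemma 8. Since $\langle W\psi|\hat M|W\psi'\rangle=\langle\psi|N|\psi'\rangle$, the game for $\hat M$ with ansatz $\Psi$ is exactly the game for $N$ with ansatz $\psi$.

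We have $0\preceq N\preceq I$, and interlacing gives $\lambda_i(N)\le\lambda_i$ for $i\le k+1$. With Lemma 8, this yields $\lambda_k(N)\ge\lambda_k/2$. In case (a), it also shows that the $i$-th gap of $N$ is at least $g_i/2$.

Apply Theorem 2 to $N$ with $\kappa=24$, accuracy $\zeta$ and failure probability $\beta/2$. The required radius is polylogarithmic, including in $m=b\ell$, so Lemma 7 supplies it with polylogarithmic $\ell$. Thus $m$ is $n$ times a polylogarithm. All the stated costs follow, and we obtain a $\zeta$-solution $\psi_1,\dots,\psi_k$ for $N$.

It remains to return to $\hat M$. The states $W\psi_i$ have pairwise overlaps at most $\zeta$ and energies at least $\lambda_i-O(\zeta)$. Symmetric orthonormalization moves each by $O(k\zeta)$. Call the resulting vectors $\Phi_i$, and let $\Pi_i$ project onto the span of the first $i$ of them. Then $\mathrm{tr}(\Pi_i\hat M)$ is within $\chi=O(k^2\zeta)$ of $\lambda_1+\dots+\lambda_i$. By Ky Fan's principle, this sum is the maximum over all rank-$i$ projectors. In particular $|\langle\Phi_i|\hat M|\Phi_i\rangle-\lambda_i|\le\chi$.

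Take unit vectors $x$ in the range of $\Pi_i$ and $y$ orthogonal to that range. Replace $x$ by the top eigenvector of the compression of $\hat M$ to $\mathrm{span}(x,y)$. Because the spectrum lies in $[0,1]$, this raises the trace by at least $|\langle y|\hat M|x\rangle|^2$. Hence $\|(I-\Pi_i)\hat M\Pi_i\|\le\sqrt\chi$. Using this for $i$ and $i-1$,
$$\|(\hat M-\lambda_i)\Phi_i\|\le\chi+2\sqrt\chi.$$
Therefore $\|(\hat M-\lambda_i)W\psi_i\|=O(k\sqrt\zeta)$, which is at most $\varepsilon$ for small $c$. ∎

## Appendix E. Error accumulation

We prove Theorem 4. Write $\lambda=\lambda_k$ and
$$h_{ji}=\langle\psi_j|M|\psi_i\rangle,\quad o_{ji}=\langle\psi_j|\psi_i\rangle,\quad\Lambda_i=\lambda_{\max}(M_i),\quad\mu_i=\langle\psi_i|M_i|\psi_i\rangle,\quad r_i=(M_i-\mu_i)\psi_i.$$

**Residuals.** The matrix $M-M_i$ is positive semidefinite with rank less than $i$. So $\Lambda_i\ge\lambda_i$, and
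$$1\ge h_{ii}\ge\mu_i\ge\lambda_i-\delta^2\ge\lambda/2.$$
Each penalty matrix in (2) has norm at most 1. Thus $0\preceq\Lambda_i-M_i\preceq kI$, which gives
$$\|r_i\|^2\le\langle\psi_i|(\Lambda_i-M_i)^2|\psi_i\rangle\le k\delta^2.$$
Put $\rho=\sqrt k\,\delta$ and $x=6\rho/\lambda=\varepsilon\lambda^2/(12k)$.

**Off-diagonal terms.** We show by induction on $i$ that $x_i:=\max_{j<i}|h_{ji}|\le x$. For $j<i$, evaluate $\langle\psi_j|M_i|\psi_i\rangle$ and $\langle\psi_j|M_j|\psi_i\rangle$, each in two ways:
$$-\sum_{l<i,\ l\ne j}\frac{h_{jl}h_{li}}{h_{ll}}=\mu_io_{ji}+\langle\psi_j|r_i\rangle,\tag{14}$$
$$h_{ji}-\sum_{l<j}\frac{h_{jl}h_{li}}{h_{ll}}=\mu_jo_{ji}+\langle r_j|\psi_i\rangle.\tag{15}$$
In (14), the penalty of parent $j$ has cancelled $h_{ji}$ exactly. This cancellation is what prevents errors from being amplified from one player to the next.

By the induction hypothesis, both sums have modulus at most $y:=2kx\,x_i/\lambda\le\lambda x_i/6$. Equation (14) gives $|o_{ji}|\le2(\rho+y)/\lambda$. Equation (15) then gives
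$$x_i\le\frac{3(\rho+y)}\lambda\le\frac x2+\frac{x_i}2.$$
So $x_i\le x$. It follows that $y\le\rho$ and $|o_{ji}|\le x$.

**Eigenvalues.** For $j\le i$ we have $M_j\succeq M_i$, and hence $h_{jj}\ge\mu_j\ge\Lambda_i-\delta^2$. The vectors $\psi_1,\dots,\psi_i$ are linearly independent because $kx<1$. Courant–Fischer on their span gives
$$\lambda_i\ge\frac{\Lambda_i-\delta^2-kx}{1+kx}\ge\Lambda_i-3kx.$$
Thus $|\mu_i-\lambda_i|\le3kx$. Since $M\psi_i=\mu_i\psi_i+r_i+\sum_{j<i}(h_{ji}/h_{jj})M\psi_j$,
$$\|M\psi_i-\lambda_i\psi_i\|\le3kx+\rho+\frac{2kx}\lambda\le\varepsilon.$$

**The next player's matrix.** Define unit vectors $z_j=M^{1/2}\psi_j/\sqrt{h_{jj}}$, so that
$$M_{n+1}=M^{1/2}\Big(I-\sum_{j\le n}|z_j\rangle\langle z_j|\Big)M^{1/2}.$$
Their pairwise overlaps are at most $2x/\lambda$. The sum therefore has norm at most $1+2kx/\lambda\le2$, which gives $\|M_{n+1}\|\le1$. If $g>0$, then
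$$\big\||z_j\rangle\langle z_j|-|v_j\rangle\langle v_j|\big\|=\sin\angle(z_j,v_j)\le\frac{\sin\angle(\psi_j,v_j)}{\sqrt{h_{jj}}}\le\frac{2\varepsilon}{g^{3/2}}.$$
Summing over $j$ proves (5). ∎
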